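# Region Dividing Can Outperform the Sum-of-Squares Hierarchy on Polytopes: A Separation at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

An approximation to a robust semidefinite programming problem can be improved by dividing the parameter region or by raising the degree of a sum-of-squares certificate. We prove that the first method can succeed at polynomial cost where the second needs degree polynomial in the dimension, even for constant accuracy. For each fixed $\epsilon\in(0,1/4)$ and infinitely many $p$, we construct a polytope in $\mathbb{R}^p$ with $O(p)$ constraints and a convex quadratic function whose maximum on it lies between $1/2$ and $1/2+\epsilon$. A division into at most $p$ subregions gives a linear programming problem of polynomial size that proves the bound $1/2+\epsilon$. Without division, no sum-of-squares certificate of degree at most $p^{1/34}$ proves even the bound $1-1/p$. This remains true when products of constraints and a polynomial multiplier are allowed. The standard dense hierarchy therefore needs size $2^{p^{\Omega(1)}}$ on these problems.

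**Keywords:** robust semidefinite programming, polynomial optimization, sum of squares, branch and bound, degree lower bound, computational complexity.

## 1. Introduction

Robust semidefinite programming (robust SDP) asks for the best decision that satisfies a linear matrix inequality (LMI) at every value of an uncertain parameter. For polynomial parameter dependence, there are two basic ways to make an approximation accurate. The sum-of-squares (SOS) approach of Lasserre [13], Parrilo [18], and Scherer–Hol [20] uses one algebraic certificate on the whole parameter region and raises its degree. The region-dividing approach studied by Oishi [17] keeps the certificates simple and divides the region. Jennawasin–Oishi [11] combined division with SOS certificates. The disjunctive SOS method of Ahmadi–Dash–Hua–Stellato [2] rests on the same principle.

Oishi's case for division is that effort can be concentrated where it is needed, whereas a higher degree brings in a great many terms when there are many parameters. He supported this with an error bound and numerical examples, but noted that a reduction in complexity was not guaranteed. This leaves a basic question. Can a small division achieve an accuracy that no SOS certificate of moderate degree achieves?

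There is reason to expect a negative answer. For Boolean variables, a resolution tree with $J$ leaves can be converted into a proof whose width exceeds the initial width by at most $\log_2 J$ [3]. One might hope that $J$ subregions can likewise be traded for degree about $\log J$.

Several results point the other way in different settings. Subdivision is known to beat degree elevation for Bernstein certificates when the positivity margin is very small [5]. Degree lower bounds for SOS as the margin tends to zero are given in [4]. Grigoriev–Vorobjov [9] proved an exponential degree bound for a system of nonlinear equations based on repeated squaring. In 0/1 programming, Cornuéjols–Dubey [7] gave small branch-and-bound trees that beat high levels of the Sherali–Adams hierarchy, and some easy problems need high SOS degree for exactness or for a bounded ratio [6, 12]. We know of no earlier separation of division from SOS in which all constraints are linear and the gap is a constant fraction of the range of the objective.

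The objective of this paper is to give such a separation. We construct convex quadratic maximization problems over polytopes in $\mathbb{R}^p$ whose optimal value is within a prescribed $\epsilon$ of $1/2$. Fewer than $p$ coordinate bisections, with products of two linear inequalities on each subregion, determine the optimal value up to $\epsilon$. The SOS approach of degree $p^{1/34}$ stays within $1/p$ of the trivial bound $1$. The polytopes are specially constructed. The lower bound is on the degree, and hence on the size of the dense hierarchy; it does not exclude sparse certificates of high degree.

The proof has two parts. First, we show that a low-degree SOS proof that a path in a certain graph reaches a terminal must take exponentially large values. The graph, and the plan of repeatedly multiplying and merging paths, come from Göös et al. [8], who proved a coefficient lower bound for the Sherali–Adams system. Their argument uses the nonnegativity of individual local terms, which is unavailable inside a square. We replace it by conditional expectations extrapolated to the case of no paths. Coefficient lower bounds for SOS on other systems are found in [16, 19, 10].

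Second, we use an error-correcting code to make one bounded quadratic function enforce every step of the path. A property of polynomial extensions due to Aaronson–Wigderson [1] shows that the code gives little help to a low-degree certificate. The geometry of the polytope prevents such a certificate from taking the large values that it needs.

Section 2 defines the approximations to be compared. Section 3 constructs the problems and their divisions. Section 4 contains the main result. Section 5 extends it to certificates with a multiplier, and Section 6 gives two variants. Section 7 concludes.

We write $[n]=\{1,\ldots,n\}$ and $a^+=\max\{a,0\}$. Logarithms are to base two. A function of a string of symbols is *$r$-local* if it is a linear combination of functions each depending on at most $r$ symbols.

## 2. Robust Semidefinite Programming and Its Approximations

We consider the problem of [17]:

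$$P:\quad \text{minimize } c^{\mathrm T}x\quad \text{subject to } E(x)\succeq O,\quad F(x,\theta)\succeq O\quad(\forall\theta\in\Theta).$$

The symmetric matrices $E$ and $F$ are affine in $x$, and $F$ is polynomial in $\theta$. The polytope $\Theta\subset\mathbb{R}^p$ is given by linear equations and inequalities. Interiors are taken in the affine hull of $\Theta$, and two polynomials are identified if they agree on $\Theta$. A *division* $\{\Theta^{[j]}\}_{j=1}^J$ is a family of polytopes with nonempty, pairwise disjoint interiors whose union is $\Theta$.

For a polytope $K$, let $\mathcal T_k(K)$ be the cone of finite sums of terms

$$\ell_1(\theta)\cdots\ell_r(\theta)\,S(\theta)^{\mathrm T}S(\theta),\qquad r\ge0,\quad r+2\deg S\le k. \tag{1}$$

Here each $\ell_i\ge0$ is a defining inequality of $K$, repetitions are allowed, and $S$ is a polynomial matrix. The approximation of degree $k$ on a division is

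$$P_k(\{\Theta^{[j]}\}):\quad \text{minimize } c^{\mathrm T}x\quad \text{subject to } E(x)\succeq O,\quad F(x,\cdot)\in\mathcal T_k(\Theta^{[j]})\quad(\forall j).$$

The SOS hierarchy is $P_k(\{\Theta\})$ for increasing $k$. Since (1) allows all products of constraints, a lower bound for this hierarchy also applies to versions that allow fewer products. We describe subregions by inequalities, rather than by vertices as in [17], because a polytope with few inequalities can have exponentially many vertices.

**Example 1** (Polynomial optimization)**.** Take a scalar $x$ as the objective and put $F(x,\theta)=x-f(\theta)$. Then $\min P=\max_\Theta f$. For quadratic $f$, a particularly simple certificate writes $x-f$ as a nonnegative combination of products of at most two defining inequalities, modulo the defining equations. This is the reformulation–linearization technique [22]. Requiring such a certificate on each subregion gives a linear programming problem $P_{\mathrm{LP}}(\{\Theta^{[j]}\})$, with

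$$\min P\le\inf P_2(\{\Theta^{[j]}\})\le\inf P_{\mathrm{LP}}(\{\Theta^{[j]}\}).\qquad\square$$

Until Section 6, we work in the setting of this example.

## 3. A Family of Problems

### 3.1. A graph and its labelings

Fix $\epsilon\in(0,1/4)$. Let $N$ be a power of two, sufficiently large in terms of $\epsilon$, and put

$$w=128N^4,\qquad B=N^2.$$

Arrange $B(N+1)$ rows of $w$ *nodes*, one row below another. Group the rows into $B$ consecutive *blocks*, and number the rows of each block $0,1,\ldots,N$. Place one more node, the *root*, above the first row. The nodes of the last row are the *terminals*.

Join each nonterminal node to the next row through a complete binary tree of its own. The top of the tree is that node, and its leaves are the $w$ nodes of the next row. Let $V$ consist of all nodes and all inner vertices of these trees. With edges directed downward, we obtain an acyclic graph with $M:=|V|=O(N^{11})$ vertices. Each nonterminal vertex $v$ has two successors $v^1$ and $v^2$.

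A labeling $z\in\{0,1,2\}^V$ is *valid* if it has the following properties:

- The root has a nonzero label.
- If $v$ is nonterminal and $z_v=i\ne0$, then $z_{v^i}\ne0$.
- Every terminal has label $0$ or $1$.

Following the labels from the root shows that a valid labeling has a terminal with label $1$. Conversely, for each terminal, labeling a single path to it gives a valid labeling in which no other terminal has label $1$.

### 3.2. The parameter region and the objective

Put $h=\lceil\sqrt{\log M}\rceil$, and let $s$ be the least integer with $h^s\ge M$. Choose a prime $q$ with $2hs/\epsilon\le q\le4hs/\epsilon$, and let $\mathbb F$ be the field with $q$ elements. Fix $H\subset\mathbb F$ with $|H|=h$, and identify $V$ with a subset of $H^s$.

Let $\Omega$ be the space of polynomials in $s$ variables over $\mathbb F$ of degree at most $2(h-1)$ in each variable. We call $\omega\in\Omega$ a *word* and regard it as the string of its values on $\mathbb F^s$. By interpolation, the restriction map $\Omega\to\mathbb F^V$ is onto. A word is *valid* if its restriction to $V$ is a valid labeling.

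Let $\Gamma$ be the set of univariate polynomials over $\mathbb F$ of degree at most $2(h-1)$. On an axis-parallel line $\Lambda\subset\mathbb F^s$, we regard the elements of $\Gamma$ as functions of the coordinate that varies along $\Lambda$.

The parameter $\theta$ has coordinates $\lambda_{u,a}$, for $u\in\mathbb F^s$ and $a\in\mathbb F$, and $\mu_{\Lambda,\gamma}$, for axis-parallel lines $\Lambda$ and $\gamma\in\Gamma$. For $v\in V$, write $y_v=1-\lambda_{v,0}$. The polytope $\Theta$ is defined by

$$\mu_{\Lambda,\gamma}\ge0,\qquad \sum_\gamma\mu_{\Lambda,\gamma}=1,\qquad \lambda_{u,a}=\sum_{\gamma:\,\gamma(u)=a}\mu_{\Lambda,\gamma}\quad(u\in\Lambda), \tag{2}$$

$$\begin{gathered}y_{\mathrm{root}}=1,\qquad \lambda_{v,a}=0\quad(v\in V,\ a\notin\{0,1,2\}),\\ \lambda_{v,i}\le y_{v^i}\quad(v\text{ nonterminal},\ i=1,2),\end{gathered} \tag{3}$$

$$y_v\le 1/2\quad(v\text{ terminal}). \tag{4}$$

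The function to be maximized is

$$f=q^{-s}\sum_{u\in\mathbb F^s}f_u,\qquad f_u=\sum_{a\in\mathbb F}\lambda_{u,a}^2 .$$

Since $1-f_u=\sum_{a\ne b}\lambda_{u,a}\lambda_{u,b}$, we have $1-f\in\mathcal T_2(\Theta)$. Thus $0\le f\le1$ on $\Theta$.

We estimate the number of parameters, $p=q^{s+1}+sq^{s+2h-2}$. We have $s\le h^2$, $s=o(\log M)$, and $h^s\le hM$. Hence $q^s\le(4/\epsilon)^s(hM)^3=M^{3+o(1)}$, while $q^{2h}=M^{o(1)}$. It follows that $M\le p\le N^{33+o(1)}$. The number of constraints is $O(p)$. For large $N$, we also have

$$D:=\lfloor N/(4q)\rfloor\ \ge\ p^{1/34}+4. \tag{5}$$

A word $\omega$ gives a 0/1 vector $\theta(\omega)$, in which $\lambda_{u,a}$ indicates $\omega(u)=a$ and $\mu_{\Lambda,\gamma}$ indicates $\omega|_\Lambda=\gamma$. This vector satisfies (2), and $f(\theta(\omega))=1$. If $\omega$ is valid, it also satisfies (3), but it violates (4) at some terminal.

**Lemma 2.** *We have $\max_\Theta f\ge1/2$. Moreover, there is $\theta^\circ\in\Theta$ such that $(1-\tau)\theta^\circ+\tau\theta(\omega)\in\Theta$ for every valid word $\omega$ and every $0\le\tau\le1/4$.*

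*Proof.* For each of the $w$ terminals, choose a valid word that is nonzero at no other terminal. The midpoint of two of the corresponding vectors lies in $\Theta$ and has $f_u\ge1/2$ for every $u$. Let $\theta^\circ$ be the average of all $w$ vectors. The points in the statement satisfy (2) and (3) by convexity. At each terminal, they have $y_v\le1/w+1/4\le1/2$. $\square$

In particular, $\theta(\omega)$ lies in the affine hull of $\Theta$ for every valid word $\omega$, and $\dim\Theta\ge w-1$.

### 3.3. An efficient division

List the nonterminal vertices as $v_1,v_2,\ldots$ so that each comes after its nonterminal successors and the root comes last. Put

$$\Theta^{[j]}=\{\theta\in\Theta\mid y_{v_j}\ge1/2,\quad y_{v_i}\le1/2\ \ (\forall i<j)\}.$$

These sets cover $\Theta$ because $y_{\mathrm{root}}=1$. They arise from successive cuts $\lambda_{v,0}=1/2$. None of the cutting hyperplanes contains $\Theta$, since the affine hull of $\Theta$ contains a 0/1 vector. After discarding the sets with empty interior, we have a division into at most $M\le p$ subregions.

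**Proposition 3.** *For this division, $\inf P_{\mathrm{LP}}(\{\Theta^{[j]}\})\le1/2+\epsilon$.*

*Proof.* Fix $j$. Write $g\preceq g'$ if $g'-g$ is a nonnegative combination of products of at most two defining inequalities of $\Theta^{[j]}$, modulo the defining equations.

For a point $u$ on an axis-parallel line $\Lambda$, (2) gives

$$f_u=\sum_{\gamma,\gamma':\ \gamma(u)=\gamma'(u)}\mu_{\Lambda,\gamma}\mu_{\Lambda,\gamma'}.$$

Two distinct elements of $\Gamma$ agree at fewer than $2h$ points. Also, the products $\mu_{\Lambda,\gamma}\mu_{\Lambda,\gamma'}$ over all pairs sum to one. Hence, for every $u'\in\Lambda$,

$$\frac1q\sum_{u\in\Lambda}f_u\ \preceq\ \sum_\gamma\mu_{\Lambda,\gamma}^2+\frac{2h}q\ \preceq\ f_{u'}+\frac{2h}q .$$

Start at $v=v_j$ and average over the $s$ coordinate directions one after another. This yields

$$f\preceq f_v+2hs/q\preceq f_v+\epsilon.$$

On the other hand,

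$$\frac12-f_v=\sum_{a=0}^2\lambda_{v,a}\Big(\frac12-\lambda_{v,a}\Big).$$

Each $\lambda_{v,a}$ is a sum of coordinates $\mu_{\Lambda,\gamma}$. The factor $1/2-\lambda_{v,0}=y_v-1/2$ is a defining inequality of the subregion. For $i=1,2$, the factor

$$1/2-\lambda_{v,i}=(y_{v^i}-\lambda_{v,i})+(1/2-y_{v^i})$$

is a sum of two defining inequalities, because $v^i$ is a terminal or precedes $v$ in the list. Thus $f_v\preceq1/2$, and so $f\preceq1/2+\epsilon$. $\square$

## 4. A Lower Bound on the Degree

### 4.1. Growth of a sum of squares along the graph

This subsection concerns only the graph. We show that a local SOS proof that some terminal has label $1$ must double in value at each block. The doubling comes from the next lemma, which uses Markov's inequality in the manner of Nisan–Szegedy [15].

**Lemma 4.** *Let $\varphi$ and $T$ be real univariate polynomials of degree at most $N$. Suppose that $\varphi(0)>0$, $T(0)=0$, and $0\le\varphi(n)\le T(n)$ for all $n\in[w]$. Then $T(n)\ge2\varphi(0)$ for some $n\in[w]$.*

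*Proof.* Suppose that a polynomial $g$ of degree at most $N$ satisfies $|g|\le A$ at $0,1,\ldots,l$, where $l\ge2N^2$. Let $A'$ be the maximum of $|g|$ on $[0,l]$. Markov's inequality gives $|g'|\le2N^2A'/l\le A'$ there. Thus $A'\le A+A'/2$, and

$$|g'|\le4N^2A/l\quad\text{on }[0,l]. \tag{6}$$

There is $n_0\in[8N^2]$ with $\varphi(n_0)\ge\varphi(0)/2$. Indeed, if $\varphi(n)\le\varphi(0)$ for all $n\in[8N^2]$, then (6) with $l=8N^2$ shows that $n_0=1$ works. Now apply (6) to $T$, with $l=w$ and $A=\max_{n\in[w]}T(n)$. Since $T(0)=0$,

$$\varphi(0)/2\le T(n_0)\le 8N^2\cdot4N^2A/w=A/4.\qquad\square$$

We next define a random valid labeling with $n_t$ paths in block $t$, for given $n_1,\ldots,n_B\in[w]$. For each block $t$, take permutations $\pi^t_0,\ldots,\pi^t_N$ of $[w]$, all independent and uniformly distributed. For $j\in[n_t]$, the $j$th path visits node $\pi^t_i(j)$ in row $i$ of the block. For $t<B$, all paths of block $t$ then proceed to node $\pi_0^{t+1}(1)$ in row $0$ of the next block. The root proceeds to node $\pi_0^1(1)$.

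Each step is routed through the binary tree of the node from which it starts. A visited nonterminal vertex is labeled with the direction taken, a visited terminal with $1$, and every other vertex with $0$. The labeling is valid.

For block $t$, introduce three kinds of indicator variables:

- $\alpha^t_a$ indicates that $\pi^t_0(1)=a$.
- $e^t_{i,a,b}$, for $i\in[N]$, indicates that a path goes from node $a$ of row $i-1$ to node $b$ of row $i$.
- $\beta^t_a$ indicates that a path visits node $a$ of row $N$.

For each $v\in V$ and $i=1,2$, the indicator of $z_v=i$ is a sum of *atoms* of the forms

$$\alpha^1_a,\qquad e^t_{i,a,b},\qquad \beta^t_a\alpha^{t+1}_b,\qquad \beta^B_a. \tag{7}$$

Hence an $r$-local function of $z$ can be written as a polynomial of degree at most $r$ in the atoms. We treat such expressions as formal polynomials in $\alpha,e,\beta$. The *weight* of a monomial is its number of factors $e$ and $\beta$. Every atom has weight at most one.

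**Lemma 5.** *Let $m$ be a monomial of weight $r\le N$ in the variables of block $t$. There is a unique polynomial $\langle m\rangle$ of degree at most $r$ such that the expectation of $m$ is $\langle m\rangle(n_t)$ for all $n_t\in[w]$. Moreover, $\langle m\rangle(0)=0$ in each of the following cases:*

*(a) $m\ne1$ and $m$ has no factor $\alpha$;*

*(b) $m$ has a factor $\beta$.*

*Proof.* We use the symmetrization of Minsky–Papert [14]. Write $n=n_t$. The joint distribution of the variables is unchanged if the index set $[n]$ of the paths is replaced by a uniformly random $n$-element subset of $[w]$ containing $1$. For fixed permutations, $m$ is either zero or the indicator that this subset contains $r'\le r$ specified elements other than $1$. This event has probability $\prod_{i=1}^{r'}(n-i)/(w-i)$. Averaging over the permutations gives $\langle m\rangle$. It is unique because $w>N$.

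In case (a), the index $1$ plays no special role, so we may use a uniformly random $n$-element subset of $[w]$ instead. The probabilities are then $\prod_{i=0}^{r'-1}(n-i)/(w-i)$ with $1\le r'\le r$. They vanish at $n=0$.

In case (b), $m$ has at most $N-1$ factors $e$. Hence there is $i\in[N]$ such that no $e^t_{i,a,b}$ occurs in $m$. We can then write $m=m'm''$, where $m'$ depends only on $\pi^t_0,\ldots,\pi^t_{i-1}$ and $m''$ only on $\pi^t_i,\ldots,\pi^t_N$. Independence gives $\langle m\rangle=\langle m'\rangle\langle m''\rangle$. The monomial $m''$ has a factor $\beta$ and no factor $\alpha$, so (a) applies to it. $\square$

For real $n$, let $\mathsf E_t^n$ be the linear operator that replaces the block-$t$ part $m$ of each monomial by $\langle m\rangle(n)$. It is defined on polynomials whose monomials have weight at most $N$. For $n\in[w]$, it is the expectation over block $t$. For $n=0$, it is only an extrapolation and need not preserve nonnegativity. The following proof therefore applies this extrapolation before taking squares.

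**Proposition 6.** *Let $g_i$ be finitely many real $(N/2)$-local functions of $z$, and let $\psi_v$ be $(N-1)$-local functions. Suppose that every valid labeling satisfies*

$$1+\sum_i g_i(z)^2=\sum_{v\ \mathrm{terminal}}z_v\,\psi_v(z). \tag{8}$$

*Then $1+\sum_i g_i(z)^2\ge2^B$ for some valid labeling $z$.*

*Proof.* Express the $g_i$ and $\psi_v$ in the atoms, and write each terminal label as the corresponding $\beta^B_a$. Put $\mathsf G_t=\mathsf E^0_{t+1}\cdots\mathsf E^0_B$, with $\mathsf G_B$ the identity. For $0\le t\le B$, define

$$T_t(n_1,\ldots,n_t)=1+\sum_i\mathsf E_1^{n_1}\cdots\mathsf E_t^{n_t}\big[(\mathsf G_tg_i)^2\big].$$

This polynomial has degree at most $N$ in each variable, and $T_0\ge1$. We first prove that

$$T_t(n_1,\ldots,n_{t-1},0)=0\qquad(1\le t\le B). \tag{9}$$

Apply $\mathsf E_1^{n_1}\cdots\mathsf E_B^{n_B}$ to both sides of (8). The resulting polynomials agree on $[w]^B$ and have degree less than $w$ in each variable, so they agree everywhere. By Lemma 5(b), the right-hand side vanishes when $n_B=0$. Setting $n_t=\cdots=n_B=0$ gives

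$$1+\sum_i\mathsf E_1^{n_1}\cdots\mathsf E_{t-1}^{n_{t-1}}\mathsf E_t^0\big[\mathsf G_t(g_i^2)\big]=0. \tag{10}$$

For $t=B$, this is (9). For $t<B$, it suffices by Lemma 5(b) to show that every monomial of $\mathsf G_t(g_i^2)-(\mathsf G_tg_i)^2$ has a factor $\beta^t_a$. Equivalently, this difference must vanish when all $\beta_a^t$ are set to zero.

That substitution commutes with $\mathsf G_t$ and removes the atoms $\beta^t_a\alpha^{t+1}_b$. Consider a product of at most $N$ of the remaining atoms. If it has no factor $e$ or $\beta$ from a block after $t$, it has no variable from those blocks at all, and $\mathsf G_t$ fixes it.

Otherwise, let $t'>t$ be the first block after $t$ from which it has a factor $e$ or $\beta$. By (7), a factor $\alpha^{t'}$ can occur only together with a factor $\beta^{t'-1}$, and there is none. Lemma 5(a) then shows that $\mathsf G_t$ sends the product to zero.

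On these products, therefore, $\mathsf G_t$ agrees with substituting zero for all $e$ and $\beta$ of the later blocks. A substitution commutes with squaring. Hence the difference vanishes, and (10) gives (9).

Now suppose that $n_1,\ldots,n_{t-1}\in[w]$ have been chosen. Put $T(n)=T_t(n_1,\ldots,n_{t-1},n)$ and

$$\varphi(n)=1+\sum_i\mathsf E_1^{n_1}\cdots\mathsf E_{t-1}^{n_{t-1}}\big[(\mathsf E_t^n\mathsf G_tg_i)^2\big].$$

Both polynomials have degree at most $N$. The outer operators are true expectations, so $\varphi\ge1$. Also, $\varphi(0)=T_{t-1}(n_1,\ldots,n_{t-1})$. For $n\in[w]$, the operator $\mathsf E_t^n$ is a true expectation too, and Jensen's inequality gives $\varphi(n)\le T(n)$. By (9) and Lemma 4, there is $n_t\in[w]$ with

$$T_t(n_1,\ldots,n_t)\ge2\,T_{t-1}(n_1,\ldots,n_{t-1}).$$

After $B$ steps, we have $T_B(n_1,\ldots,n_B)\ge2^B$. This number is the expectation of $1+\sum_ig_i^2$ over a random valid labeling. $\square$

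### 4.2. A lower bound

A certificate on $\Theta$ may use the values of a word outside $V$. We remove this information by averaging. For $z\in\mathbb F^V$, let $\mathbb E_z$ denote the average over all words with $\omega|_V=z$. The first step of the next proof is the argument of Aaronson–Wigderson [1]. The grouping of characters is as in Schoenebeck [21].

**Lemma 7.** *Let $R$ be a real $r$-local function of $\omega$. Then $\mathbb E_z[R]$ is an $r$-local function of $z$, and $\mathbb E_z[R^2]$ is a sum of squares of real $2r$-local functions of $z$.*

*Proof.* Let $\Omega_0$ be the space of words that vanish on $V$. Call a linear functional $\phi:\Omega\to\mathbb F$ *$r$-sparse* if it is a combination of evaluations at no more than $r$ points. If such a $\phi$ vanishes on $\Omega_0$, it has the form $\phi(\omega)=\sum_{v\in V}b_v\omega(v)$. We claim that at most $r$ of the $b_v$ are nonzero.

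For $v\in V$, let $d_v$ be the polynomial of degree at most $h-1$ in each variable that equals $1$ at $v$ and $0$ elsewhere on $H^s$. Suppose that $r+1$ vertices have $b_v\ne0$. Some nontrivial combination $d=\sum a_vd_v$ over these vertices vanishes at all the points used by $\phi$. Choose $v$ with $a_v\ne0$. The product $d\,d_v$ belongs to $\Omega$ and vanishes at the same points, so $\phi(d\,d_v)=0$. However, its values on $V$ give $\phi(d\,d_v)=a_vb_v\ne0$. This proves the claim.

Put $\chi(a)=\exp(2\pi\mathrm i a/q)$. Fourier expansion gives $R(\omega)=\sum_\phi c_\phi\chi(\phi(\omega))$, with all $\phi$ being $r$-sparse. If $\phi$ does not vanish on $\Omega_0$, then $\mathbb E_z[\chi(\phi(\omega))]=0$. If it does, the claim shows that $\chi(\phi(\omega))$ depends only on at most $r$ symbols of $z$. This proves the first assertion.

For the second, group the $\phi$ according to their restrictions to $\Omega_0$, and choose a representative $\phi_C$ in each group $C$. In $\mathbb E_z[|R|^2]$, the cross terms between different groups vanish. Thus

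$$\mathbb E_z[R^2]=\sum_C\mathbb E_z\Big|\sum_{\phi\in C}c_\phi\,\chi\big((\phi-\phi_C)(\omega)\big)\Big|^2 .$$

Each $\phi-\phi_C$ is $2r$-sparse and vanishes on $\Omega_0$. Each inner sum is therefore a $2r$-local function of $z$ alone. Taking real and imaginary parts completes the proof. $\square$

We can now compare the two approaches.

**Theorem 8.** *Fix $\epsilon\in(0,1/4)$, and let $N$ be a sufficiently large power of two. The problem of Section 3 has $p$ parameters, $O(p)$ linear constraints on them, and the following properties.*

*(a) There is a division into at most $p$ subregions, obtained by cuts of the form $\theta_i=1/2$, such that*

$$\frac12\le\min P\le\inf P_{\mathrm{LP}}(\{\Theta^{[j]}\})\le\frac12+\epsilon.$$

*This linear programming problem has $O(p^3)$ variables and constraints.*

*(b) For every $k\le D$, and in particular for every $k\le p^{1/34}$,*

$$\inf P_k(\{\Theta\})>1-2^{-N^2/2}>1-\frac1p.$$

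*Proof.* The inequalities in (a) follow from Lemma 2 and Proposition 3. Each subregion contributes $O(p^2)$ variables and constraints.

For (b), suppose that $x<1$ and $x-f\in\mathcal T_D(\Theta)$. Write

$$x-f=\sum_jU_j,\qquad U_j=\ell_{j,1}\cdots\ell_{j,r_j}S_j^2,\qquad r_j+2\deg S_j\le D, \tag{11}$$

with scalar polynomials $S_j$. This identity holds on the affine hull of $\Theta$, and hence at $\theta(\omega)$ for every valid word $\omega$.

We first bound its terms at such a point. On $\Theta$, each $U_j$ is nonnegative and their sum is at most $1$. Fix a valid $\omega$, and let $\varsigma_j$ be the sign of $U_j(\theta(\omega))$. The polynomial

$$\tau\mapsto\sum_j\varsigma_jU_j\big((1-\tau)\theta^\circ+\tau\theta(\omega)\big)$$

has degree at most $D$. By Lemma 2, its absolute value is at most $1$ on $[0,1/4]$. By the extremal property of Chebyshev polynomials, its value at $\tau=1$ is at most the value of the $D$th Chebyshev polynomial at $7$. Hence

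$$\sum_j|U_j(\theta(\omega))|\le14^D. \tag{12}$$

We next regard all quantities as functions of $\omega$. Each coordinate of $\theta(\omega)$ depends on at most $q$ symbols of $\omega$, and so does each defining inequality. Therefore

$$R_j=S_j\prod_{i=1}^{r_j}\sqrt{\ell_{j,i}^{\,+}}$$

is $Dq$-local, and $R_j^2\le|U_j|$.

At a valid word, $\ell^+=\ell$ for the inequalities in (2) and (3). For the inequality $\ell=1/2-y_v$ in (4), we have $\ell^+-\ell=z_v/2$, where $z=\omega|_V$. Replace the factors of $U_j$ by their positive parts one at a time. This expresses $R_j^2-U_j$ as a sum of terminal labels $z_v$ multiplied by $Dq$-local functions. Since $f(\theta(\omega))=1$, (11) gives

$$(1-x)+\sum_jR_j(\omega)^2=\sum_{v\ \mathrm{terminal}}z_v\Psi_v(\omega)$$

for all valid words, with $Dq$-local functions $\Psi_v$.

Divide by $1-x$ and apply $\mathbb E_z$ for each valid labeling $z$. By Lemma 7 and $2Dq\le N/2$, the result is an identity of the form (8). By (12), its left-hand side is at most $1+14^D/(1-x)$ at every valid labeling. Proposition 6 now gives

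$$1-x\le\frac{14^D}{2^{N^2}-1}.$$

For large $N$, the right-hand side is less than $2^{-N^2/2}$, which is less than $1/p$. $\square$

The dense SDP for $P_k(\{\Theta\})$ has a matrix variable indexed by all monomials of degree at most $k/2$ in $\dim\Theta\ge w-1$ variables. By Theorem 8, reaching the bound $1-1/p$ requires this matrix to have order at least $2^{\lfloor p^{1/34}/2\rfloor}$.

## 5. Certificates with a Multiplier

A stronger certificate multiplies $x-f$ by an unknown element of the cone (1). This is the form supplied by the Positivstellensatz of Krivine and Stengle [23]. It also covers SOS proofs of the infeasibility of $\theta\in\Theta$, $f(\theta)\ge x$. The bound (12) is unavailable for these certificates, since the multiplier can be arbitrarily large. We use the exponentially small error in Theorem 8(b) instead.

**Theorem 9.** *In the setting of Theorem 8, let $k\le p^{1/34}$ and $x\le1-1/p$. If $\sigma\in\mathcal T_k(\Theta)$ and $\sigma\,(x-f)\in\mathcal T_{k+2}(\Theta)$, then $\sigma$ is identically zero on $\Theta$.*

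*Proof.* Write $\mathcal T_j=\mathcal T_j(\Theta)$ and $\eta=2^{-N^2/2}$. By (2), each coordinate $\theta_i$ and each $1-\theta_i$ is a sum of defining inequalities. Hence $m$ and $1-m$ belong to $\mathcal T_j$ for every monomial $m$ of degree at most $j$. It follows that $1$ is an interior point of $\mathcal T_j$ in the space of polynomials of degree at most $j$.

By Theorem 8, $1-\eta-f\notin\mathcal T_D$. Separation therefore gives a linear functional $L$ that is nonnegative on $\mathcal T_D$ and satisfies

$$L(1)=1,\qquad L(1-f)\le\eta.$$

Let $\xi$ be a second variable in $\Theta$, and let $L_\theta$ denote $L$ applied in the variable $\theta$. Consider a term $\Pi(\theta)\Pi'(\xi)S(\theta,\xi)^2$, where $\Pi$ and $\Pi'$ are products of defining inequalities. Suppose that its degrees, counted as in (1), are at most $D$ in $\theta$ and at most $k+2$ in $\xi$. Writing $S=\sum_aS_a(\theta)\xi^a$, we see that the matrix $(L(\Pi S_aS_b))_{a,b}$ is positive semidefinite. Thus

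$$L_\theta\big[\Pi(\theta)\Pi'(\xi)S(\theta,\xi)^2\big]\in\mathcal T_{k+2}. \tag{13}$$

All uses of (13) below meet the degree conditions, because $k+4\le D$ by (5).

Put $\delta=1/(4p)$ and $\theta'=(1-\delta)\theta+\delta\xi$. On polynomials of degree at most $k+2$, define an operator and a norm by

$$(Ag)(\xi)=L_\theta[g(\theta')],\qquad \|g\|=\inf\{b\mid b\pm g\in\mathcal T_{k+2}\}.$$

This norm is at least the maximum of $|g|$ on $\Theta$. For a defining inequality, $\ell(\theta')=(1-\delta)\ell(\theta)+\delta\ell(\xi)$. Hence (13) shows that $A$ preserves $\mathcal T_{k+2}$. Since $A1=1$, we have $\|Ag\|\le\|g\|$.

If $g$ has degree at most $j$, then $Ag-\delta^jg$ has degree less than $j$. Therefore $\prod_{j=0}^{k+2}(A-\delta^j)=0$. Expanding the product and isolating its constant term gives

$$\|g\|\le2^{k+3}\delta^{-(k+2)(k+3)/2}\|Ag\|\le\delta^{-D^2}\|Ag\|. \tag{14}$$

We now show that $A\sigma$ is small. Write $f(\theta')=(1-\delta)^2f(\theta)+\rho$. Here $\rho$ is a nonnegative combination of the products $\lambda_{u,a}(\theta)\lambda_{u,a}(\xi)$ and $\lambda_{u,a}(\xi)^2$. With $\kappa=(1-\delta)^2-x\ge2\delta$, we have

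$$(1-\delta)^2\big(1-f(\theta)\big)-\kappa=\big(x-f(\theta')\big)+\rho.$$

Multiply by $\sigma(\theta')$ and apply $L_\theta$. The hypotheses and (13) give

$$(1-\delta)^2L_\theta\big[\sigma(\theta')(1-f(\theta))\big]-\kappa A\sigma\in\mathcal T_{k+2}.$$

For $b>\|\sigma\|$, the relations $b-\sigma\in\mathcal T_{k+2}$ and $1-f\in\mathcal T_2$ similarly give

$$(1-\delta)^2L_\theta\big[(b-\sigma(\theta'))(1-f(\theta))\big]\in\mathcal T_{k+2}.$$

Adding these and using $L(1-f)\le\eta$, we obtain $b\eta-\kappa A\sigma\in\mathcal T_{k+2}$. Since $A\sigma\in\mathcal T_{k+2}$ as well, $\|A\sigma\|\le(\eta/\kappa)\|\sigma\|$. By (14),

$$\|\sigma\|\le(4p)^{D^2+1}\,2^{-N^2/2}\,\|\sigma\|.$$

Finally, $q\ge hs\ge\log M$ and $\log p=O(\log M)$, so $(D^2+1)\log(4p)=o(N^2)$. The factor on the right is less than one for large $N$, which forces $\sigma=0$. $\square$

## 6. Examples

The separation extends to a robust LMI with affine parameter dependence. The gap can also be enlarged.

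**Example 10** (Affine parameter dependence)**.** Let $a(\theta)$ be the vector with entries $q^{-s/2}\lambda_{u,b}$, for $u\in\mathbb F^s$ and $b\in\mathbb F$. Then $f=a^{\mathrm T}a$. Minimize $x$ subject to

$$F(x,\theta)=\begin{bmatrix}x&a(\theta)^{\mathrm T}\\a(\theta)&I\end{bmatrix}\succeq O\qquad(\forall\theta\in\Theta).$$

We have

$$F=\begin{bmatrix}x-f&0\\0&O\end{bmatrix}+[\,a\ \ I\,]^{\mathrm T}[\,a\ \ I\,].$$

Proposition 3 therefore gives $\inf P_2(\{\Theta^{[j]}\})\le1/2+\epsilon$. Conversely, multiply a matrix certificate of degree $k$ by $[\,1\ \ -a^{\mathrm T}]$ on the left and by its transpose on the right. The result is a certificate of degree $k+2$ for $x-f$. By (5) and Theorem 8, the undivided matrix SOS approximation has value greater than $1-1/p$ for all $k\le p^{1/34}$. $\square$

**Example 11** (A larger gap)**.** Fix a positive integer $r$ and maximize $f^r$ over $\Theta$. With $b=1/2+\epsilon$, we have

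$$b^r-f^r=(b-f)\sum_{i=0}^{r-1}b^if^{r-1-i}.$$

Hence the same division proves the bound $b^r$ using products of at most $2r$ defining inequalities. The proof of Theorem 8(b) used only that the objective is a polynomial that is nonnegative on $\Theta$ and equals $1$ at the points $\theta(\omega)$. It therefore applies to $f^r$. For any fixed positive number, a suitable fixed $r$ brings the bound from the division below that number, while the SOS bound of degree $p^{1/34}$ tends to $1$. $\square$

## 7. Conclusion

On general polytopes, a small division cannot always be replaced by a moderate increase in degree. For the problems constructed here, at most $p$ subregions and linear programming determine the optimal value up to $\epsilon$. SOS certificates of degree $p^{1/34}$, with or without a multiplier, leave an error of at least $1/2-\epsilon-1/p$. The advantage of an adapted division suggested in [17] is thus superpolynomial, relative to the dense hierarchy, on some problems with quadratic objectives and linear constraints.

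We have not tried to optimize the exponent $1/34$. Our division is explicit, but we have not shown that the adaptive rule of [17] finds one of comparable size. It also remains to determine whether a sparse certificate of high degree can always match a small division.

## References

[1] S. Aaronson and A. Wigderson, "Algebrization: a new barrier in complexity theory," *ACM Transactions on Computation Theory*, vol. 1, no. 1, 2009.

[2] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato, "Disjunctive sum of squares," arXiv:2605.28674, 2026.

[3] E. Ben-Sasson and A. Wigderson, "Short proofs are narrow—resolution made simple," *Journal of the ACM*, vol. 48, no. 2, 2001.

[4] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[5] F. Boudaoud, F. Caruso, and M.-F. Roy, "Certificates of positivity in the Bernstein basis," *Discrete & Computational Geometry*, vol. 39, 2008.

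[6] K. K. H. Cheung, "Computation of the Lasserre ranks of some polytopes," *Mathematics of Operations Research*, vol. 32, no. 1, 2007.

[7] G. Cornuéjols and Y. Dubey, "Branch-and-bound versus lift-and-project relaxations in combinatorial optimization," arXiv:2311.00185, 2023.

[8] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao, "Separations in proof complexity and TFNP," in *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[9] D. Grigoriev and N. Vorobjov, "Complexity of Null- and Positivstellensatz proofs," *Annals of Pure and Applied Logic*, vol. 113, 2002.

[10] T. Hakoniemi, "Monomial size vs. bit-complexity in sums-of-squares and polynomial calculus," in *Proceedings of the 36th ACM/IEEE Symposium on Logic in Computer Science*, 2021.

[11] T. Jennawasin and Y. Oishi, "A region-dividing technique for constructing the sum-of-squares approximations to robust semidefinite programs," *IEEE Transactions on Automatic Control*, vol. 54, no. 5, 2009.

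[12] A. Kurpisz, S. Leppänen, and M. Mastrolilli, "An unbounded sum-of-squares hierarchy integrality gap for a polynomially solvable problem," *Mathematical Programming*, vol. 166, 2017.

[13] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, no. 3, 2001.

[14] M. Minsky and S. Papert, *Perceptrons*. Cambridge, USA: MIT Press, 1969.

[15] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[16] R. O'Donnell, "SOS is not obviously automatizable, even approximately," in *Proceedings of the 8th Innovations in Theoretical Computer Science Conference*, 2017.

[17] Y. Oishi, "A region-dividing approach to robust semidefinite programming and its error bound," Technical Report METR 2006–10, The University of Tokyo, 2006.

[18] P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," *Mathematical Programming*, vol. 96, 2003.

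[19] P. Raghavendra and B. Weitz, "On the bit complexity of sum-of-squares proofs," in *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*, 2017.

[20] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, vol. 107, 2006.

[21] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008.

[22] H. D. Sherali and C. H. Tuncbilek, "A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique," *Journal of Global Optimization*, vol. 2, 1992.

[23] G. Stengle, "A Nullstellensatz and a Positivstellensatz in semialgebraic geometry," *Mathematische Annalen*, vol. 207, 1974.
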